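\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\mle}{\hat\theta_n}

\begin{document}

\title[Tails and optimality of the Pearson Type VII location MLE]{Finite-sample tails and optimality of the maximum likelihood estimator of the Pearson Type VII location parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every sample size $n\ge3$, we determine the exact tail asymptotics of the maximum likelihood estimator in the Pearson Type VII location model with known scale. There is a phase transition at the Cauchy distribution, beyond which the tail depends on the parity of $n$. We prove that no estimator has a tail of smaller order uniformly in the parameter. For $n\ge4$ the optimal tail index is strictly larger than that of any monotone equivariant estimator. Consequences include the exact range of finite moments and unbiasedness. We also find the optimal tail index in linear regression, where the design enters through a single integer.
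\end{abstract}

\keywords{Pearson Type VII distribution, Cauchy distribution, maximum likelihood estimator, tail index, minimax estimation, breakdown point}
\subjclass[2020]{Primary 62F10; Secondary 62C20, 62F35, 62J05}
\maketitle

\section{Introduction}

The Pearson Type VII distributions are the rescaled Student distributions, and they include the Cauchy distribution. When the scale is known, the likelihood of the location can have several local maxima. Remote observations create local maxima of their own; see Reeds \cite{Reeds} and Agrawal, Grazzi and Roberts \cite{AGR}. The global maximizer still behaves well as the sample size $n$ grows. Bai and Fu \cite{BaiFu} proved its Bahadur efficiency in the Cauchy case, and Okamura \cite{Okamura} developed the large-sample theory for the whole family.

Less is known for fixed $n$. By \cite[Theorem 1.5]{Okamura}, the error exceeds $r$ with probability at most $r^{-cn}$ when $n$ and $r$ are large enough, where $c=15/64$ in the Cauchy case. Whether the estimator is integrable in small samples is examined there by simulation. Barnes and Dytso \cite{BD} obtained sub-Gaussian bounds, but for a bounded parameter space.

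Tails of location estimators at a fixed sample size were studied by Jure\v{c}kov\'a \cite{Jureckova}. She showed, under mild conditions, that the tail index of an equivariant estimator is at most $n$ times that of one observation. He, Jure\v{c}kov\'a, Koenker and Portnoy \cite{HJKP} showed that, for monotone estimators and algebraic tails, this ratio is governed by the finite-sample breakdown point, so it is at most about $n/2$. Ku\v{s}nier and Mizera \cite{KM} gave related inequalities for scale equivariant estimators. Our maximum likelihood estimator is neither monotone nor scale equivariant.

This paper asks the following question. \emph{For a given sample size, what is the lightest tail that an estimator of the Pearson Type VII location can have, and does maximum likelihood attain it?} We have not found this question in the literature. We show that maximum likelihood attains the optimal order for every $n\ge3$, and we compute its tail up to a factor $1+o(1)$. For the Cauchy distribution and all heavier members of the family, the ratio of tail indices is $n-1$, about twice what the breakdown point suggests.

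We turn to the precise statements. Fix $m>1/2$, and put $\alpha\coloneqq2m-1$ and $\br{x}\coloneqq(1+x^2)^{1/2}$. Let
\[ f(x)\coloneqq c_m\br{x}^{-2m}, \]
where $c_m$ makes $f$ a probability density. Its tail index is $\alpha$, and $m=1$ gives the Cauchy distribution. Let $X_1,\dots,X_n$ be independent with density $f(\cdot-\theta)$. For a vector $x=(x_1,\dots,x_k)$ of any length, let
\[ \Pi_x(t)\coloneqq\prod_{i=1}^k\br{x_i-t},\qquad M(x)\coloneqq\min_{t\in\R}\Pi_x(t). \]
The maximum likelihood estimator $\mle$ is any measurable choice of a global minimizer of $\Pi_{(X_1,\dots,X_n)}$. It does not depend on $m$. Define
\[
(\kappa_{n,m},\tau_{n,m})\coloneqq
\begin{cases}
\big((2m-1)(n-1),\ 0\big), & m<1,\\
\big(n-1,\ n-3\big), & m=1,\\
\big(mn-1,\ 0\big), & m>1,\ n\text{ even},\\
\big(m(n+1)-2,\ (n-3)/2\big), & m>1,\ n\text{ odd},
\end{cases}
\]
and $\psi_{n,m}(r)\coloneqq r^{-\kappa_{n,m}}(\log r)^{\tau_{n,m}}$.

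\begin{Thm}[Tail asymptotics]\label{thm:tail}
For every $n\ge3$,
\[ P\big(|\mle-\theta|>r\big)\sim K_{n,m}\,\psi_{n,m}(r),\qquad r\to\infty, \]
where $K_{n,m}\in(0,\infty)$ is given as follows.

\noindent\textup{(i)} If $m<1$ or $n=3$, then
\[ K_{n,m}=\frac{2n\,c_m^{n-1}}{\alpha}\int_{\Delta_n}\prod_{i=1}^{n-2}|s_i|^{-2m}\,ds. \]
Here $\Delta_n$ is the set of $(s_1,\dots,s_{n-2})$ such that, with $s_0=0$ and $s_{n-1}=1$, the map $j\mapsto\prod_{0\le i\le n-1,\,i\ne j}|s_i-s_j|$ has its unique minimum at $j=n-1$.

\noindent\textup{(ii)} If $m=1$, then
\[ K_{n,1}=\frac{n\,4^{n-2}}{\pi^n}\int_0^\infty\Big(\frac{\sin t}{t}\Big)^{n-2}dt. \]

\noindent\textup{(iii)} If $m>1$ and $n=2k\ge4$, then
\[ K_{n,m}=\frac{2c_m^k}{\kappa_{n,m}}\binom nk\int_{\R^{k-1}}P\big(M(X_1,\dots,X_k)>M(0,y)\big)\,dy. \]

\noindent\textup{(iv)} If $m>1$ and $n=2k+1\ge5$, then
\[ K_{n,m}=\frac{n!\,(2c_m)^k}{\kappa_{n,m}(k!)^2(k-1)!}\left(\frac{2c_m^k}{\alpha}\int_{\R^{k-1}}\frac{dy}{M(0,y)^{\alpha}}+c_mE\big[M(X_1,\dots,X_k)\big]\right). \]
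\end{Thm}

For Cauchy samples of sizes $3$, $4$ and $5$, the tail is thus asymptotic to
\[ \frac{6}{\pi^2r^2},\qquad\frac{32\log r}{\pi^3r^3},\qquad\frac{120(\log r)^2}{\pi^4r^4}. \]
The cases reflect different causes of a large error. If $m<1$, one observation stays near $\theta$ and all the others scatter on the scale $r$. If $m>1$ and $n\ge4$, about half of the sample forms a second cluster at a distance of order $r$. If $m=1$, clusters of all sizes from $2$ to $n-2$ contribute at the same order.

The first consequence concerns moments.

\begin{Thm}[Moments and unbiasedness]\label{thm:moment}
Let $n\ge3$ and $q>0$. Then $E[|\mle-\theta|^q]<\infty$ if and only if $q<\kappa_{n,m}$. The maximizer of the likelihood is almost surely unique, and $E[\mle]=\theta$ whenever $\kappa_{n,m}>1$.
\end{Thm}

In particular, the Cauchy estimator is unbiased for all $n\ge3$, and its variance is finite exactly when $n\ge4$. Unbiasedness was conjectured in \cite[Remark 7.1 (ii)]{Okamura}. For $m=0.6$ and $n=10$, the simulations in \cite[Section 8.1]{Okamura} suggested that $\mle$ is not integrable. It is in fact integrable, since $\kappa_{10,0.6}=1.8$; see Remark \ref{rem:sim}.

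Next we compare $\mle$ with arbitrary estimators $T$, which may be randomized and need not be equivariant. Let
\[ R_n(r)\coloneqq\inf_T\sup_{\theta\in\R}P_\theta(|T-\theta|>r). \]
The estimator in this infimum may depend on $r$ and $m$.

\begin{Thm}[Finite-sample optimality]\label{thm:opt}
\textup{(i)} There is a constant $C_m$ depending only on $m$ such that, for every $n\ge3$, every nondecreasing $w\colon[0,\infty)\to[0,\infty)$ and every estimator $T$,
\[ E\Big[w\big(|\mle-\theta|/2\big)\Big]\le C_mn^{3/2}\sup_{\theta\in\R}E_\theta\big[w(|T-\theta|)\big]. \]
In particular,
\begin{equation}\label{eq:opt}
P(|\mle-\theta|>2r)\le C_mn^{3/2}R_n(r),\qquad n\ge3,\ r>0.
\end{equation}
\textup{(ii)} If $m\ge1$ and $n\ge4$, then $R_n(r)\le(1+o(1))P(|\mle-\theta|>2r)$ as $r\to\infty$.
\end{Thm}

By (i) and Theorem \ref{thm:tail}, $R_n(r)$ has the exact order $\psi_{n,m}(r)$, and no estimator has bounded $q$-th power risk for $q\ge\kappa_{n,m}$. So one estimator has the optimal tail order for all $m$ at once. By (ii), when $m\ge1$ the factor $2$ in \eqref{eq:opt} cannot be lowered unless $C_mn^{3/2}$ is replaced by a factor exponential in $n$.

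Finally, consider the linear model $Y_i=z_i\cdot\beta+X_i$, $1\le i\le n$. Here $z_1,\dots,z_n\in\R^p$ are fixed, and the errors $X_i$ are independent with density $f$. Let $\hat\beta$ be a measurable global minimizer of $u\mapsto\prod_i\br{Y_i-z_i\cdot u}$, and let
\[ d\coloneqq\min_{v\ne0}\#\{i: z_i\cdot v\ne0\}. \]
This is the least number of observations whose removal makes $\beta$ unidentifiable.

\begin{Thm}[Linear regression]\label{thm:reg}
Assume that $d\ge3$. There are positive constants $c$ and $C$, depending on $m$ and the design, such that for all large $r$,
\begin{align*}
c\,\psi_{d,m}(r)&\le\inf_T\sup_\beta P_\beta(|T-\beta|>r)\\
&\le\sup_\beta P_\beta(|\hat\beta-\beta|>r)\le Cr^{-\kappa_{d,m}}(\log r)^{2n}.
\end{align*}
\end{Thm}

Hence the optimal tail index is $\kappa_{d,m}$, and $\hat\beta$ attains it. We do not determine the power of the logarithm for a general design. If $m\le1$ and the design is in general position, the index is $(n-p)\alpha$. The same integer $d$ determines the highest breakdown point of a regression equivariant estimator, namely $\lceil d/2\rceil/n$. Mizera and M\"uller \cite{MM} showed that $\hat\beta$ attains that value as well.

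Sections \ref{sec:tail}--\ref{sec:reg} prove the four theorems in order. Unless other parameter values are displayed, we take $\theta=0$. We drop the subscripts of $\kappa,\tau,\psi$ and $K$ when no confusion can arise. The letter $C$ and the constants in $O(\cdot)$ depend only on $m$ and $n$, and in Section \ref{sec:reg} also on the design.

\section{Proof of Theorem \ref{thm:tail}}\label{sec:tail}

The proof runs as follows. Lemma \ref{lem:reduce} shows that a large error forces $n-2$ observations to fit a remote location almost as well as the true one. In case (i), dominated convergence then suffices. In the other cases, we sort the observations by the logarithms of their distances to the two locations (Lemma \ref{lem:cell}). A counting argument identifies the dominant configurations (Proposition \ref{prop:local}), and we finish by integrating over them.

The map $x\mapsto-\mle(-x)$ is again a maximum likelihood estimator. It is therefore enough to prove
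\begin{equation}\label{eq:goal}
P(\mle>r)\sim\tfrac12K\psi(r).
\end{equation}

The function $\log\br{t}$ is $1/2$-Lipschitz, and
\begin{equation}\label{eq:second}
\frac{d^2}{dt^2}\log\br{t}=\frac{1-t^2}{(1+t^2)^2}.
\end{equation}
This is negative for $|t|>1$. Hence \emph{every minimizer of $\Pi_x$ is within distance $1$ of some $x_i$}. Every minimizer also lies in $[\min_ix_i,\max_ix_i]$.

Let $N\coloneqq n-2$, let $X_0$ be a further independent variable with density $f$, and put
\[ W_t(x)\coloneqq\log\frac{\br{x}}{\br{x-t}}. \]

\begin{Lem}\label{lem:reduce}
Let $x=(x_0,x_1,\dots,x_N,\rho)$, where $|x_0|\le|x_i|$ for $1\le i\le N$. If some minimizer of $\Pi_x$ is within distance $1$ of $\rho$, then
$\sum_{i=1}^NW_\rho(x_i)\ge-2n$.
\end{Lem}

\begin{proof}
The Lipschitz bound gives $\Pi_x(\rho)\le e^{n/2}M(x)\le e^{n/2}\Pi_x(x_0)$. Cancel the common factor $\br{\rho-x_0}$ and use $\br{x_i-x_0}\le2\br{x_i}$.
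\end{proof}

\subsection{The case $m<1$ or $n=3$}

Consider the sample $(X_0,\dots,X_N,\rho)$. Let $P_+(\rho)$ be the probability that some minimizer is within distance $1$ of $\rho$. Let $P_-(\rho)$ be the probability that all minimizers are within distance $1$ of $\rho$ and that $|X_i-\rho|>2$ for all $0\le i\le N$. Conditioning on an observation close to $\mle$ gives
\begin{equation}\label{eq:sand1}
n\int_{r+1}^\infty f(\rho)P_-(\rho)\,d\rho\le P(\mle>r)\le n\int_{r-1}^\infty f(\rho)P_+(\rho)\,d\rho.
\end{equation}
We single out the observation of least modulus and write the other $N$ as $\rho s_i$. This gives
\begin{equation}\label{eq:scaled}
\rho^{\alpha N}P_\pm(\rho)=(n-1)\int_\R f(x_0)\int_{\R^N}\mathbf 1_\pm(\rho,x_0,s)\prod_{i=1}^N\rho^{2m}f(\rho s_i)\,ds\,dx_0,
\end{equation}
where $\mathbf 1_\pm$ indicates that $|x_0|\le\rho\min_i|s_i|$ and that the event defining $P_\pm$ occurs.

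Put $s_0=0$, $s_{n-1}=1$ and $A_j\coloneqq\prod_{i\ne j}|s_i-s_j|$. As a polynomial in all $n$ variables, $A_j^2-A_{j'}^2$ is homogeneous and translation invariant. It is nonzero for $j\ne j'$, because $n\ge3$. Hence $A_0,\dots,A_{n-1}$ are positive and distinct for almost every $s\in\R^N$. For such $s$ and fixed $x_0$, the minimum of $\Pi$ within distance $1$ of the $j$-th observation is asymptotic to $\rho^{n-1}A_j$. So $\mathbf 1_\pm\to\mathbf 1_{\Delta_n}(s)$ as $\rho\to\infty$. Also $\rho^{2m}f(\rho s_i)\to c_m|s_i|^{-2m}$.

By Lemma \ref{lem:reduce}, $\mathbf 1_\pm\le C\exp(m\sum_iW_\rho(\rho s_i))$. The inner integrand in \eqref{eq:scaled} is therefore at most $C\prod_i|s_i|^{-m}|s_i-1|^{-m}$, which is integrable if $1/2<m<1$. If $n=3$, the lemma shows that $\mathbf 1_\pm=0$ for $|s_1|<1/C$ and large $\rho$. The integrand is then at most $c_m|s_1|^{-2m}\mathbf 1_{\{|s_1|\ge1/C\}}$. In both cases dominated convergence yields
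\[ P_\pm(\rho)\sim(n-1)c_m^N\rho^{-\alpha N}\int_{\Delta_n}\prod_{i=1}^N|s_i|^{-2m}ds. \]
The integral is positive, since $\Delta_n$ is open and nonempty. To find a point of it, take $n$ distinct points with distinct $A_j$, and apply an affine map sending the minimizing point to $1$ and another point to $0$. Since $\kappa=\alpha(n-1)$, \eqref{eq:sand1} now gives \eqref{eq:goal} with the constant in (i).

For $n=3$ we have $\Delta_3=(1,\infty)$, so $K_{3,m}=6c_m^2/\alpha^2$. This agrees with (ii) when $m=1$.

\subsection{Localization for $m\ge1$ and $n\ge4$}

Given $t\in\R$, let $\ell\coloneqq\lfloor\log\br{t}\rfloor$. For $x\in\R$, put $(\epsilon,y)\coloneqq(1,x-t)$ if $|x-t|<|x|$, and $(\epsilon,y)\coloneqq(-1,x)$ otherwise. Put $j\coloneqq\min\{\lfloor\log\br{y}\rfloor,\ell\}$. We call $(\epsilon,j)$ the \emph{label} of $x$ with respect to $t$. The next lemma holds for all $m>1/2$, and it will be used again in Section \ref{sec:reg}.

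\begin{Lem}\label{lem:cell}
If $x$ has label $(\epsilon,j)$, then $|W_t(x)-\epsilon(\ell-j)|\le2$. Moreover,
\begin{equation}\label{eq:cell}
P\big(X_1\text{ has label }(\epsilon,j)\big)\le C\exp\big(-m\ell-(m-1)j-m\epsilon(\ell-j)\big).
\end{equation}
\end{Lem}

\begin{proof}
Let $y'$ be the distance from $x$ to the farther of $0$ and $t$. Then $\max\{|y|,|t|/2\}\le y'\le|y|+|t|$, so $\br{y'}$ is within a factor $2$ of $\max\{\br y,\br t\}$. Since $W_t(x)=\epsilon\log(\br{y'}/\br y)$, the first claim follows.

If $\epsilon=-1$ or $j=\ell$, the event implies $\br{X_1}\ge e^j$, so its probability is at most $Ce^{-\alpha j}$. If $\epsilon=1$ and $j<\ell$, it implies $|X_1|\ge|t|/2$ and $|X_1-t|\le e^{j+1}$, so its probability is at most $Ce^{j-2m\ell}$. In each case this is \eqref{eq:cell}.
\end{proof}

For the rest of this section, $m\ge1$ and $n\ge4$. Let $L$ be large and let $\rho\ge L^3$. Let $\Lambda_k(\rho)$ be the set of $y\in\R^k$ such that $L^2\le|y_i|\le\rho/L$ for all $i$, and any two of the $|y_i|$ differ by a factor of at least $L$. We describe \emph{bounded} and \emph{spread} clusters by the sets
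\begin{align*}
U_a^{\rm bd}&\coloneqq[-L,L]^a,\qquad V_b^{\rm bd}\coloneqq(0,L]^{b-1},\\
U_a^{\rm sp}&\coloneqq\{x\in\R^a:\text{for some }i,\ |x_i|\le L\text{ and }(x_{i'})_{i'\ne i}\in\Lambda_{a-1}(\rho)\},\\
V_b^{\rm sp}&\coloneqq\{y\in\Lambda_{b-1}(\rho):\text{the coordinate of least modulus is positive}\}.
\end{align*}
A \emph{pattern} is one of the following products:
\[
\begin{array}{ll}
U_a^{\rm sp}\times V_b^{\rm sp}\ \text{ with }a,b\ge2,\ a+b=n,&\text{if }m=1;\\[2pt]
U_k^{\rm bd}\times V_k^{\rm bd},&\text{if }m>1,\ n=2k;\\[2pt]
U_{k+1}^{\rm sp}\times V_k^{\rm bd}\ \text{ or }\ U_k^{\rm bd}\times V_{k+1}^{\rm sp},&\text{if }m>1,\ n=2k+1.
\end{array}
\]
A sample is \emph{$L$-split} if it is a permutation of
\begin{equation}\label{eq:split}
(x_1,\dots,x_a,\ \rho,\ \rho+y_1,\dots,\rho+y_{b-1})
\end{equation}
for some $\rho\ge L^3$ and some $(x,y)$ in a pattern. The first $a$ points form the left cluster, the others form the right cluster, and $\rho$ is the base.

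The sample determines these data. The right cluster consists of the points above half the maximum. The base is its leftmost point if it is bounded, and the left member of its closest pair if it is spread.

Let $\mathcal T_L$ be the event that the sample is $L$-split and $\mle$ is within distance $1$ of a point of the right cluster.

\begin{Prop}[dominant configurations]\label{prop:local}
\[ \lim_{L\to\infty}\limsup_{r\to\infty}\frac{P(\{\mle>r\}\setminus\mathcal T_L)}{\psi(r)}=0. \]
\end{Prop}

\begin{proof}
Fix a large $L$, and let $\rho$ be large in terms of $L$. Let $(\epsilon_i,j_i)$ be the label of $X_i$ with respect to $\rho$, for $1\le i\le N$. The signs divide the indices into a negative and a positive group. Put $H\coloneqq3\log L$. Call a group \emph{bounded} if all its $j_i$ are at most $\log L-2$. Call it \emph{spread} if its $j_i$ lie in $[H,\ell-H]$ and differ pairwise by at least $H$.

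Let $\mathcal G_\rho$ be the event that $|X_0|\le L$ and that, for some pattern, the negative and positive groups have sizes $a-1$ and $b-1$ and the types of that pattern. On $\mathcal G_\rho$, apart from a null set of ties, the sample $(X_0,\dots,X_N,\rho)$ is $L$-split and $\rho$ belongs to its right cluster. Indeed, the offsets from $0$ or $\rho$ in a bounded group have modulus at most $L/2$. In a spread group their moduli lie in $[L^3/2,3\rho/L^3]$ and differ by factors of at least $L^3/3$. Moving the base from $\rho$ to its nearest neighbor, if necessary, changes these moduli by factors between $1/2$ and $2$.

Let $\mathcal S_\rho\coloneqq\{\sum_{i=1}^NW_\rho(X_i)\ge-2n\}$. We choose an observation within distance $1$ of $\mle$, and then the observation of least modulus among the rest. Lemma \ref{lem:reduce} gives
\[ P(\{\mle>r\}\setminus\mathcal T_L)\le n(n-1)\int_{r-1}^\infty f(\rho)P(\mathcal S_\rho\setminus\mathcal G_\rho)\,d\rho. \]
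Put $\chi\coloneqq\rho^\alpha\psi(\rho)$. Since $\int_{r-1}^\infty f\chi\,d\rho=O(\psi(r))$, it suffices to prove that
\begin{equation}\label{eq:bad}
\lim_{L\to\infty}\limsup_{\rho\to\infty}\chi^{-1}P(\mathcal S_\rho\setminus\mathcal G_\rho)=0.
\end{equation}
Let $G\coloneqq\sum_i\epsilon_i(\ell-j_i)$, which is an integer. By Lemma \ref{lem:cell}, $G\ge-4n$ on $\mathcal S_\rho$, and a given list of labels has probability at most
\begin{equation}\label{eq:weight}
C\rho^{-mN}\exp\Big(-(m-1)\sum_ij_i-mG\Big).
\end{equation}
All sums below are over lists with $G\ge-4n$.

Suppose that $m=1$, so that $\chi=\rho^{-N}(\log\rho)^{N-1}$. For given signs and given $G$ there are at most $(\ell+1)^{N-1}$ lists. Hence $P(\mathcal S_\rho)=O(\chi)$. If we also prescribe one $j_i$, or one difference $j_i-j_{i'}$ within a group, at most $(\ell+1)^{N-2}$ lists remain. So the lists in which some group is not spread contribute $O(H\chi/\ell)=o(\chi)$. If all signs agree, then $\sum_i(\ell-j_i)=|G|$, which leaves at most $(|G|+1)^N$ lists for each $G$. These contribute $O(\rho^{-N})=o(\chi)$, as $N\ge2$.

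Suppose that $m>1$. Let $\delta\coloneqq\sum_i\epsilon_i$, and let $J_+$ and $J_-$ be the sums of the $j_i$ over the two groups. Then $G=\delta\ell-J_++J_-$. Put $J\coloneqq J_-$ if $\delta\ge0$, and $J\coloneqq J_+$ otherwise. We get $\sum_ij_i\ge|\delta|\ell+2J-|G|$. Since $G\ge-4n$, \eqref{eq:weight} is at most
\begin{equation}\label{eq:weight2}
C\rho^{-mN-(m-1)|\delta|}\exp\big(-2(m-1)J-|G|\big).
\end{equation}
Note that there are only $O(\ell^N)$ lists in all.

If $n=2k$, then $\delta$ is even and $\chi=\rho^{-mN}$. By \eqref{eq:weight2}, the lists with $\delta\ne0$ contribute $o(\chi)$. By \eqref{eq:weight}, all lists together contribute $O(\chi)$, and those with $\max_ij_i>\log L-2$ contribute $O(L^{1-m}\chi)$.

If $n=2k+1$, then $\delta$ is odd and $\chi=\rho^{-mN-(m-1)}(\log\rho)^{k-1}$. The lists with $|\delta|\ge3$ contribute $o(\chi)$. If $|\delta|=1$, the groups have sizes $k-1$ and $k$, and $J$ is the sum over the smaller one. Fix the signs, $G$, and the $j_i$ in the smaller group. This fixes the sum over the larger group. There remain at most $(\ell+1)^{k-1}$ lists, and in only $O(H\ell^{k-2})$ of them is the larger group not spread. Summing \eqref{eq:weight2} gives $P(\mathcal S_\rho)=O(\chi)$. It also shows that the lists whose larger group is not spread contribute $o(\chi)$, and that those whose smaller group is not bounded contribute $O(L^{2-2m}\chi)$.

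In every case $X_0$ is independent of $\mathcal S_\rho$, so $P(\mathcal S_\rho\cap\{|X_0|>L\})=O(L^{-\alpha}\chi)$. This proves \eqref{eq:bad}.
\end{proof}

\subsection{Evaluation of the constants}

We need two lemmas on $M$.

\begin{Lem}\label{lem:spread}
If $|x_0|\le L$ and $y\in\Lambda_k(\rho)$, where $1\le k<n$, then $M(x_0,y)=(1+O(1/L))\prod_i|y_i|$.
\end{Lem}

\begin{proof}
We may assume that $|y_1|<\dots<|y_k|$. Up to a factor $1+O(1/L)$, the function $\Pi_{(x_0,y)}(t)$ equals $\br{t-x_0}\prod_i|y_i|$ when $|t-x_0|\le1$, and it equals $\br{t-y_j}|y_j|^j\prod_{i>j}|y_i|$ when $|t-y_j|\le1$. Both expressions are at least $\prod_i|y_i|$, with equality at $t=x_0$.
\end{proof}

\begin{Lem}\label{lem:M}
Let $k\ge2$. Then $E[M(X_1,\dots,X_k)^q]<\infty$ for $0<q<\alpha$, and $\int_{\R^{k-1}}M(0,y)^{-q}dy<\infty$ for $q>1$. Every level set of $y\mapsto M(0,y)$ is null. For measurable $F\ge0$,
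\begin{equation}\label{eq:leftmost}
\int_{\R^{k-1}}F(M(0,y))\,dy=k\int_{(0,\infty)^{k-1}}F(M(0,y))\,dy.
\end{equation}
\end{Lem}

\begin{proof}
The first claim follows from $M(x)\le\prod_i\br{x_i}$. Now write $x=(0,y)$. For each $j$, the map $y\mapsto(x_i-x_j)_{i\ne j}$ preserves Lebesgue measure. Together with $M(x)\ge e^{-k/2}\min_j\prod_{i\ne j}\br{x_i-x_j}$, this gives the second claim. It also gives \eqref{eq:leftmost}, after splitting according to the leftmost point.

Finally, for $y\ne0$ and $0<c<1$ we have $\Pi_{cx}(ct)<\Pi_x(t)$ for all $t$. So $M(0,y)$ increases strictly along rays, and its level sets are null.
\end{proof}

Consider the $L$-split sample \eqref{eq:split}. Every minimizer lies within $2\rho/L$ of $0$ or of $\rho$. Up to factors $1+O(1/L)$, the minima of $\Pi$ over these two intervals are $M(x)\rho^b$ and $M(0,y)\rho^a$, and the joint density is $c_m^b\rho^{-2mb}\prod_if(x_i)$. Let $I(\rho,\gamma)$ be the sum over all patterns $U\times V$ of
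\[ \frac{n!}{a!\,(b-1)!}\,\frac{c_m^b}{\rho^{2mb}}\int_U\int_V\mathbf 1\big\{M(0,y)\rho^a<\gamma M(x)\rho^b\big\}\prod_{i=1}^af(x_i)\,dy\,dx. \]
The combinatorial factor counts the choices of the left cluster and of the base. With $\gamma_L\coloneqq1+C/L$ and $C$ large enough, we obtain for large $r$
\begin{equation}\label{eq:sand2}
\gamma_L^{-1}\int_{\gamma_Lr}^\infty I(\rho,\gamma_L^{-1})\,d\rho\le P(\{\mle>r\}\cap\mathcal T_L)\le\gamma_L\int_{r/\gamma_L}^\infty I(\rho,\gamma_L)\,d\rho.
\end{equation}
We write $A\approx B$ if the upper and lower limits of $A/B$ as $\rho\to\infty$ both tend to $1$ as $L\to\infty$. We have $\int_r^\infty\psi(\rho)\rho^{-1}d\rho\sim\psi(r)/\kappa$. By \eqref{eq:sand2} and Proposition \ref{prop:local}, \eqref{eq:goal} will follow from
\begin{equation}\label{eq:I}
I(\rho,\gamma)\approx\frac{\kappa K}{2}\,\frac{\psi(\rho)}{\rho}\qquad\text{for }\gamma=\gamma_L^{\pm1}.
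\end{equation}
Put $\lambda\coloneqq\log\rho$. By the volume of a section $\{\sum_iu_i=\text{const}\}$ we mean the Lebesgue measure of its projection along the last coordinate.

\medskip
\emph{The case $m>1$, $n=2k$.} Here
\[ \rho^{mn}I(\rho,\gamma)=\frac{n!\,c_m^k}{k!(k-1)!}\int_{[-L,L]^k}\int_{(0,L]^{k-1}}\mathbf 1\{M(0,y)<\gamma M(x)\}\prod_if(x_i)\,dy\,dx. \]
The indicator is at most $(2M(x)/M(0,y))^m$, and $1<m<\alpha$. By Lemma \ref{lem:M}, dominated convergence applies as $L\to\infty$. With \eqref{eq:leftmost}, we get \eqref{eq:I} with the constant in (iii). This constant is finite by the same bound, and it is positive because $M$ is continuous and unbounded.

\medskip
\emph{The case $m>1$, $n=2k+1$.} Taking logarithms of moduli maps each orthant of $\Lambda_k(\rho)$ onto
\[ \Omega\coloneqq\{u\in[2\log L,\lambda-\log L]^k:|u_i-u_{i'}|\ge\log L\text{ for }i\ne i'\}. \]
The section $\{\sum_iu_i=\lambda+v\}$ of $\Omega$ has volume at most $\lambda^{k-1}$. For fixed $v$ and $L$, its volume is asymptotic to $\lambda^{k-1}/(k-1)!$. Dominated convergence in $v$ gives, uniformly for bounded $h$,
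\begin{align}
\int_\Omega e^{-\alpha\sum u_i}\mathbf 1\Big\{\sum u_i>\lambda+h\Big\}du&\sim\frac{\lambda^{k-1}}{(k-1)!}\,\frac{(\rho e^h)^{-\alpha}}{\alpha},\label{eq:sec1}\\
\int_\Omega e^{\sum u_i}\mathbf 1\Big\{\sum u_i<\lambda+h\Big\}du&\sim\frac{\lambda^{k-1}}{(k-1)!}\,\rho e^h.\label{eq:sec2}
\end{align}

In the pattern $U_{k+1}^{\rm sp}\times V_k^{\rm bd}$, there are $k+1$ choices for the coordinate of $x$ in $[-L,L]$. Integrating over it gives $P(|X_1|\le L)$. The other coordinates have $2^k$ choices of signs. By Lemma \ref{lem:spread}, the condition in the indicator is sandwiched between conditions $\sum u_i>\lambda+h$ with $h=\log M(0,y)\pm C/L$. By \eqref{eq:sec1} and \eqref{eq:leftmost}, this pattern contributes
\[ \approx\frac{n!}{(k!)^2(k-1)!}\,\frac{2^kc_m^{2k}}{\alpha}\,\frac{\lambda^{k-1}}{\rho^{2mk+\alpha}}\int_{\R^{k-1}}M(0,y)^{-\alpha}dy. \]

In the pattern $U_k^{\rm bd}\times V_{k+1}^{\rm sp}$, the vector $y$ has $2^{k-1}$ choices of signs. The condition is sandwiched between conditions $\sum u_i<\lambda+h$ with $h=\log M(x)\pm C/L$. By \eqref{eq:sec2}, this pattern contributes
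\[ \approx\frac{n!}{(k!)^2(k-1)!}\,2^{k-1}c_m^{k+1}\,\frac{\lambda^{k-1}}{\rho^{2m(k+1)-1}}\,E\big[M(X_1,\dots,X_k)\big]. \]
Both exponents of $\rho$ equal $\kappa+1$. Both coefficients are finite by Lemma \ref{lem:M}, since $\alpha>1$. Their sum gives \eqref{eq:I} with the constant in (iv).

\medskip
\emph{The case $m=1$.} In the pattern $U_a^{\rm sp}\times V_b^{\rm sp}$, there are $a$ choices for the coordinate of $x$ in $[-L,L]$. Write the moduli of the other coordinates of $x$ as $\rho e^{u_1},\dots,\rho e^{u_{a-1}}$, and those of $y$ as $\rho e^{-u_a},\dots,\rho e^{-u_N}$. There are $2^{N-1}$ choices of signs. By Lemma \ref{lem:spread}, the condition in the indicator is sandwiched between the conditions $\sum u_i>\pm C/L$. Up to factors that tend to $1$ as $L\to\infty$, the contribution of the pattern therefore lies between the two values of
\[ n(n-1)\binom{N}{a-1}\frac{2^{N-1}}{\pi^{n-1}\rho^n}\int_{\Omega_a}e^{-\sum u_i}\mathbf 1\Big\{\sum u_i>\pm C/L\Big\}du. \]
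Here $\Omega_a$ is the box $[-\lambda,0]^{a-1}\times[0,\lambda]^{b-1}$ with slabs of width $O(\log L)$ removed along its faces and along the hyperplanes $u_i=u_{i'}$ within each of its two factors.

The section $\{\sum u_i=v\}$ of $\Omega_a$ has volume at most $\lambda^{N-1}$. For fixed $v$ and $L$, its volume is asymptotic to $\omega_a\lambda^{N-1}$, where $\omega_a$ is the volume of the section $\{\sum u_i=0\}$ of $[-1,0]^{a-1}\times[0,1]^{b-1}$. So the integral is $\approx\omega_a\lambda^{N-1}$.

The sum $\sum_{a=2}^{n-2}\binom N{a-1}\omega_a$ is the volume of the section $\{\sum u_i=0\}$ of $[-1,1]^N$. This is $2^N$ times the density at $0$ of a sum of $N$ independent uniform variables on $[-1,1]$. By Fourier inversion it equals $2^N\pi^{-1}\int_0^\infty(\sin t/t)^Ndt$. Hence
\[ I(\rho,\gamma)\approx\frac{n(n-1)4^N}{2\pi^n}\,\frac{\lambda^{n-3}}{\rho^n}\int_0^\infty\Big(\frac{\sin t}t\Big)^Ndt, \]
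which is \eqref{eq:I} with the constant in (ii). Theorem \ref{thm:tail} is proved.

\section{Proof of Theorem \ref{thm:moment}}

The moment criterion follows from Theorem \ref{thm:tail}, because $\int^\infty r^{q-1}\psi(r)\,dr$ converges exactly when $q<\kappa$. The rest follows from uniqueness. We prove uniqueness by the standard device of differentiating the minimum value; see Cox \cite{Cox} for general results of this kind.

\begin{Lem}\label{lem:unique}
If $n\ge3$, then $\Pi_x$ has a unique minimizer for almost every $x\in\R^n$.
\end{Lem}

\begin{proof}
The function $\log M$ is an infimum of uniformly Lipschitz functions. By Rademacher's theorem it is differentiable almost everywhere. Let $x$ be a point of differentiability with distinct coordinates, and let $t$ minimize $\Pi_x$. The function $x'\mapsto\log\Pi_{x'}(t)-\log M(x')$ is nonnegative and vanishes at $x$. Hence
\[ \partial_i\log M(x)=\frac{x_i-t}{1+(x_i-t)^2},\qquad1\le i\le n. \]
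If $t'\ne t$ were another minimizer, comparing the two formulas would give $(x_i-t)(x_i-t')=1$ for all $i$. A quadratic equation cannot have three distinct roots.
\end{proof}

The set on which the minimizer is unique is invariant under translation and reflection, and $\mle$ commutes with both on this set. So $\mle-\theta$ has a symmetric distribution that does not depend on $\theta$. If $\kappa>1$, it is integrable and has mean zero. Theorem \ref{thm:moment} is proved.

\begin{Rem}\label{rem:sim}
For $(m,n)=(0.6,10)$, the simulations in \cite[Section 8.1]{Okamura} show a tail exponent close to $1$, whereas the tail index of $\mle$ is $1.8$. They use a local optimizer started at the sample median. The median of ten observations has tail index $5\alpha$, which equals $1$ here. A likely explanation, which we have not tested numerically, is that the optimizer stays near its starting point on widely scattered samples. Similarly, for $(m,n)=(0.7,10)$ no variance is reported in \cite[Section 8.4]{Okamura}. There the median has infinite variance, but $\kappa_{10,0.7}=3.6$, so the variance of $\mle$ is finite.
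\end{Rem}

\section{Proof of Theorem \ref{thm:opt}}

For (i), we normalize the likelihood to a probability measure. The main point is that this measure has mass of order at least $n^{-3/2}$ on each side of $\mle$, whatever the sample. This gives a comparison of losses for each sample, which we average over long intervals as in Girshick and Savage \cite{GS}. For (ii), we improve on $\mle$ on the configurations found in Proposition \ref{prop:local}.

Let $\mu_x$ be the probability measure on $\R$ with density proportional to $\Pi_x^{-2m}$.

\begin{Lem}\label{lem:mass}
Let $x\in\R^n$, and let $t_0$ minimize $\Pi_x$. Each of the two half-lines with endpoint $t_0$ has $\mu_x$-measure at least
\[ \delta_n\coloneqq\frac{c_m}{8^m}\sqrt{\frac{\pi}{4m}}\;n^{-3/2}. \]
\end{Lem}

\begin{proof}
Assume that $x_1\le\dots\le x_n$, and let $D(t)\coloneqq\min_i|t-x_i|$. We claim that
\begin{equation}\label{eq:envelope}
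\Pi_x(t)\ge8^{-1/2}M(x)\br{D(t)},\qquad t\in\R.
\end{equation}
This is clear if $D(t)\le1$. If $t>x_n$, then $\Pi_x(t)\ge\br{t-x_n}\Pi_x(x_n)$, and the case $t<x_1$ is symmetric.

It remains to treat $x_j+1<t<x_{j+1}-1$. Put $g\coloneqq x_{j+1}-x_j$ and $Q(t)\coloneqq\prod_{i\ne j,j+1}\br{x_i-t}$. By \eqref{eq:second}, $\log Q$ is concave on $[x_j+1,x_{j+1}-1]$. At both endpoints $Q\ge M(x)/(\sqrt2\br g)$, so the same bound holds at $t$. Since $\br{t-x_j}\br{t-x_{j+1}}\ge\br{D(t)}\br g/2$, we obtain \eqref{eq:envelope}.

As $\br{D(t)}^{-2m}\le\sum_i\br{t-x_i}^{-2m}$, it follows that
\[ \int_\R\Pi_x(t)^{-2m}dt\le8^mn\,c_m^{-1}M(x)^{-2m}. \]
On the other hand, \eqref{eq:second} is at most $1$ and $\Pi_x'(t_0)=0$. Hence $\Pi_x(t)\le M(x)\exp(n(t-t_0)^2/2)$. The integral of $\Pi_x^{-2m}$ over either half-line is therefore at least $M(x)^{-2m}\sqrt{\pi/(4mn)}$.
\end{proof}

We now prove (i). By monotone convergence we may assume that $w$ is bounded. Fix $x\in\R^n$ and $a\in\R$, and let $t_0=\mle(x)$. Since $|t-t_0|/2\le\max\{|t-a|,|a-t_0|\}$,
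\[ w(|t-t_0|/2)\le w(|t-a|)+w(|a-t_0|). \]
On one of the two half-lines in Lemma \ref{lem:mass}, we have $|t-a|\ge|a-t_0|$. Therefore
\[ \int w(|t-t_0|/2)\,\mu_x(dt)\le(1+\delta_n^{-1})\int w(|t-a|)\,\mu_x(dt). \]
Take $a=T(x)$, and average over the randomization if there is one. Multiply by $\int\prod_if(x_i-t)\,dt$ and integrate over $\{x:|x_n|\le A\}$. This gives
\begin{multline*}
\int_\R E_t\Big[w(|\mle-t|/2)\mathbf 1_{\{|X_n|\le A\}}\Big]dt\\
\le(1+\delta_n^{-1})\int_\R E_t\Big[w(|T-t|)\mathbf 1_{\{|X_n|\le A\}}\Big]dt.
\end{multline*}
By the almost sure equivariance of $\mle$ and Fubini's theorem, the left side equals $2A\,E_0[w(|\mle|/2)]$. Splitting the integral on the right at $|t|=A$, we see that it is at most
\[ 2A\sup_tE_t\big[w(|T-t|)\big]+\|w\|_\infty E_0\big[\min\{|X_n|,2A\}\big]. \]
The last term is $o(A)$. Dividing by $2A$ and letting $A\to\infty$ proves (i). The choice $w=\mathbf 1_{(r,\infty)}$ gives \eqref{eq:opt}.

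To prove (ii), fix $\eta\in(0,1/4)$. Let $T_r$ be the midrange of the sample if its range is at most $2(1-\eta)r$, and let $T_r\coloneqq\mle$ otherwise. This estimator almost surely commutes with translations and reflections, so $R_n(r)\le P_0(|T_r|>r)$. Since $\mle$ lies between the extreme observations, $|T_r-\mle|\le(1-\eta)r$. Hence $|T_r|>r$ implies $|\mle|>\eta r$.

Suppose that $\mathcal T_L$ occurs and $|T_r|>r$, where $r>L/\eta$. Some observation lies in $[-L,L]$. If the range were at most $2(1-\eta)r$, we would have $|T_r|\le L+(1-\eta)r<r$. So the range exceeds $2(1-\eta)r$. In terms of the base $\rho$, the range is at most $(1+2/L)\rho$, and $\mle\ge(1-2/L)\rho$. For large $L$ this gives $\mle>2(1-2\eta)r$. By symmetry,
\[ R_n(r)\le P\big(|\mle|>2(1-2\eta)r\big)+2P\big(\{\mle>\eta r\}\setminus\mathcal T_L\big). \]
Divide by $P(|\mle|>2r)$, and let $r\to\infty$, $L\to\infty$ and $\eta\to0$ in this order. Theorem \ref{thm:tail} and Proposition \ref{prop:local} give (ii).

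\begin{Rem}
For $n\ge4$, no translation equivariant estimator $T$ that is nondecreasing in each observation has the optimal tail index. This covers the median, the trimmed means, and the estimators of Huber and of Hodges and Lehmann. The argument is essentially that of \cite{HJKP}. Let $x$ have $\lceil n/2\rceil$ coordinates equal to $3r$ and the others equal to $0$. Either $T(x)>r$, or $T(x_1-3r,\dots,x_n-3r)<-r$. By monotonicity, $P(|T|>r)\ge C^{-1}r^{-\alpha\lceil n/2\rceil}$ for $r\ge1$. But $\kappa_{n,m}>\alpha\lceil n/2\rceil$ for all $n\ge4$ and $m>1/2$.
\end{Rem}

\section{Proof of Theorem \ref{thm:reg}}\label{sec:reg}

For the lower bound, we embed a location problem with $d$ observations in the linear model. For the upper bound, we replace $\hat\beta$ by a nearby exact fit to $p$ observations. We then weigh the bound of Lemma \ref{lem:cell} against the volume of the set of possible fits.

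\subsection{Lower bound}

Choose a unit vector $v$ such that $a_i\coloneqq z_i\cdot v$ is nonzero for exactly $d$ indices, say $i\le d$. Let $\beta=\theta v$. For $i\le d$, the variable $Y_i/a_i$ has density $|a_i|f(a_i(x-\theta))\ge C^{-1}f(x-\theta)$. For $i>d$, $Y_i$ has density $f$.

Given an estimator $T$ of $\beta$, define a randomized location estimator by
\[ T'(x_1,\dots,x_d)\coloneqq v\cdot T(a_1x_1,\dots,a_dx_d,\xi_{d+1},\dots,\xi_n), \]
where the $\xi_i$ are independent with density $f$. The comparison of densities gives
\[ P_{\theta v}(|T-\theta v|>r)\ge C^{-d}P_\theta(|T'-\theta|>r). \]
Hence $\sup_\beta P_\beta(|T-\beta|>r)\ge C^{-d}R_d(r)$. By \eqref{eq:opt} and Theorem \ref{thm:tail}, this is at least $c\,\psi_{d,m}(r)$ for large $r$.

\subsection{Upper bound}

It suffices to bound the probability that $\Pi(u)\coloneqq\prod_i\br{X_i-z_i\cdot u}$ has some minimizer $\hat u$ with $|\hat u|>r$. Call $B\subset\{1,\dots,n\}$ a \emph{basis} if $(z_i)_{i\in B}$ is a basis of $\R^p$.

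The set $\{i:|X_i-z_i\cdot\hat u|\le1\}$ contains a basis $B$. Otherwise some $v\ne0$ would be orthogonal to all the corresponding $z_i$. By \eqref{eq:second}, the second derivative of $\log\Pi$ at $\hat u$ in the direction $v$ would then be negative.

Let $u$ solve $z_i\cdot u=X_i$ for $i\in B$, and put $t_i\coloneqq z_i\cdot u$ for all $i$. Then $|u-\hat u|\le C$, so $\Pi(u)\le C\,\Pi(0)$. In other words, $\sum_{i=1}^nW_{t_i}(X_i)\ge-C$.

Let $\ell_i\coloneqq\lfloor\log\br{t_i}\rfloor$, and let $(\epsilon_i,j_i)$ be the label of $X_i$ with respect to $t_i$. Put $g_i\coloneqq\epsilon_i(\ell_i-j_i)$ and $G\coloneqq\sum_ig_i$. By Lemma \ref{lem:cell}, almost surely
\begin{equation}\label{eq:adm}
G\ge-C,\qquad\text{and}\qquad(\epsilon_i,j_i)=(1,0)\ \text{ for }i\in B.
\end{equation}
We change variables from $(X_i)_{i\in B}$ to $u$; the Jacobian is constant. For $i\in B$, the density $f(t_i)$ is at most $Ce^{-2m\ell_i}$, which is the right side of \eqref{eq:cell} for the label $(1,0)$. For $i\notin B$ we apply \eqref{eq:cell} itself. The probability in question is thus at most
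\begin{equation}\label{eq:regsum}
C\sum_B\int_{|u|>r-C}\ \sum_{(\epsilon,j)}e^{-\Phi}\,du,\qquad\Phi\coloneqq m\sum_i\ell_i+(m-1)\sum_ij_i+mG,
\end{equation}
where the inner sum runs over the lists of labels that satisfy \eqref{eq:adm}.

Partition $\{|u|\ge1\}$ into cells on which $(\ell_1,\dots,\ell_n)$ is constant.

\begin{Lem}\label{lem:reg}
Let $\mathcal C$ be a nonempty cell, and let $\ell\coloneqq\max_i\ell_i$. Then $\ell\ge\log|u|-C$ on $\mathcal C$. For every basis $B$ and every list satisfying \eqref{eq:adm},
\[ \operatorname{vol}(\mathcal C)\,e^{-\Phi}\le Ce^{-\kappa_{d,m}\ell}. \]
\end{Lem}

\begin{proof}
Renumber so that $\ell=\ell_1\ge\dots\ge\ell_n$. By the definition of $d$, any $n-d+1$ of the $z_i$ span $\R^p$. So $\{d,\dots,n\}$ contains a basis $B_0$, and $\ell_d\ge\log|u|-C$ on $\mathcal C$. Since $\ell_1\le\log|u|+C$, we get
\begin{equation}\label{eq:top}
\ell-C\le\ell_i\le\ell,\qquad1\le i\le d.
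\end{equation}
For any basis $B'$, write $\ell(B')\coloneqq\sum_{i\in B'}\ell_i$. Using $(t_i)_{i\in B'}$ as coordinates, we see that $\operatorname{vol}(\mathcal C)\le Ce^{\ell(B')}$.

Suppose that $m\le1$, so that $0<\alpha\le1$. Checking the two signs separately gives
\[ \Phi=\alpha\sum_i\ell_i+\alpha G+(1-\alpha)\sum_i\max\{g_i,0\}\ge\alpha\sum_i\ell_i+(1-\alpha)\ell(B)-C. \]
Also $\operatorname{vol}(\mathcal C)\le C\exp\big((1-\alpha)\ell(B)+\alpha\ell(B_0)\big)$. By \eqref{eq:top},
\[ \operatorname{vol}(\mathcal C)e^{-\Phi}\le C\exp\Big(-\alpha\sum_{i\notin B_0}\ell_i\Big)\le Ce^{-\alpha(d-1)\ell}. \]

Suppose that $m>1$. Put $\sigma\coloneqq\sum_{i>d}\ell_i$. Let $\iota\coloneqq1$ if $d$ is odd, and $\iota\coloneqq0$ otherwise. By \eqref{eq:top},
\[ \sum_ij_i+|G|\ge\Big|\sum_i\epsilon_i\ell_i\Big|\ge\iota\ell-\sigma-C. \]
Since $G\ge-C$, we have $mG\ge(m-1)|G|-C$. Therefore
\[ \Phi\ge m(d\ell+\sigma)+(m-1)(\iota\ell-\sigma)-C=(\kappa_{d,m}+1)\ell+\sigma-C. \]
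As $\operatorname{vol}(\mathcal C)\le Ce^{\ell(B_0)}\le Ce^{\ell+\sigma}$, the bound follows.
\end{proof}

For each $\ell$, there are at most $C(\ell+1)^{2n}$ choices of a basis, a cell with $\max_i\ell_i=\ell$, and a list of labels. By Lemma \ref{lem:reg}, for large $r$ the quantity \eqref{eq:regsum} is at most
\[ C\sum_{\ell\ge\log r-C}(\ell+1)^{2n}e^{-\kappa_{d,m}\ell}\le Cr^{-\kappa_{d,m}}(\log r)^{2n}. \]
Theorem \ref{thm:reg} is proved.

\begin{thebibliography}{99}

\bibitem{AGR} S.~Agrawal, S.~Grazzi and G.~O. Roberts, On micromodes in Bayesian posterior distributions and their implications for MCMC, arXiv:2602.06931, 2026.

\bibitem{BaiFu} Z.~D. Bai and J.~C. Fu, On the maximum-likelihood estimator for the location parameter of a Cauchy distribution, \emph{Canad. J. Statist.} 15 (1987), 137--146.

\bibitem{BD} L.~P. Barnes and A.~Dytso, Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator, arXiv:2605.07107, 2026.

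\bibitem{Cox} G.~Cox, Almost sure uniqueness of a global minimum without convexity, \emph{Ann. Statist.} 48 (2020), 584--606.

\bibitem{GS} M.~A. Girshick and L.~J. Savage, Bayes and minimax estimates for quadratic loss functions, \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, University of California Press, 1951, 53--73.

\bibitem{HJKP} X.~He, J.~Jure\v{c}kov\'a, R.~Koenker and S.~Portnoy, Tail behavior of regression estimators and their breakdown points, \emph{Econometrica} 58 (1990), 1195--1214.

\bibitem{Jureckova} J.~Jure\v{c}kov\'a, Tail-behavior of location estimators, \emph{Ann. Statist.} 9 (1981), 578--585.

\bibitem{KM} J.~Ku\v{s}nier and I.~Mizera, Tail behavior and breakdown properties of equivariant estimators of location, \emph{Ann. Inst. Statist. Math.} 53 (2001), 244--261.

\bibitem{MM} I.~Mizera and C.~H. M\"uller, Breakdown points and variation exponents of robust $M$-estimators in linear models, \emph{Ann. Statist.} 27 (1999), 1164--1177.

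\bibitem{Okamura} K.~Okamura, Asymptotics of the maximum likelihood estimator of the location parameter of Pearson Type VII distribution, arXiv:2511.03535, 2025.

\bibitem{Reeds} J.~A. Reeds, Asymptotic number of roots of Cauchy location likelihood equations, \emph{Ann. Statist.} 13 (1985), 775--784.

\end{thebibliography}

\end{document}
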